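# A regularization threshold for the landscape of low-rank matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian trust-region methods return second-order critical points. For matrix completion, such points are known to be correct when the cost contains an artificial incoherence penalty, which practical solvers omit. We analyze the two costs that are used instead: the ridge-regularized cost on the Grassmann manifold, and matrix factorization with weight decay. Let $k$ be the expected number of observations per column of a $d\times n$ matrix with $d\le n$, and fix the rank, coherence and condition number. A regularization of relative size $(\log k)/k$ makes every second-order critical point accurate, and one of size $(\log n)/k$ makes that point unique. Conversely, every sufficiently small positive regularization creates a large family of local minimizers that predict almost all entries with the wrong sign, even for a rank-one sign matrix with half of its entries observed. When $k\ge n^{\theta}$ for a fixed $\theta>0$, the thresholds match up to a constant factor.

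## 1 Introduction

Let $Z\in\mathbb R^{d\times n}$, with $d\le n$, have rank $r$. Each entry is observed with probability $p$, and $\Omega$ is the observed set. We study the problem

$$\min_{\operatorname{rank}X\le r}\ \Phi(X):=\frac1{2p}\sum_{(i,j)\in\Omega}(X_{ij}-Z_{ij})^2+\delta\,h(X),\tag{1}$$

where $h$ is a multiple of the squared Frobenius norm or of the nuclear norm.

With the Frobenius norm, eliminating the right factor of $X$ turns (1) into a finite sum over columns on the *Grassmann* manifold. This is the cost of the solver RTRMC [2]; see [3] for a recent development. Kasai and Mishra [1] use the case $\delta=0$ as a benchmark for their sub-sampled trust-region algorithm. With the nuclear norm, (1) becomes matrix factorization with *weight decay*, the standard cost in collaborative filtering [4, 5].

The analyses of trust-region methods [1, 6] end at approximate second-order optimality. Whether such a point completes the matrix is a separate question. Ge, Lee and Ma [7], Ge, Jin and Zheng [8], and Chen and Li [9] answer it positively after adding a penalty on large rows of the factors, tuned to the coherence of $Z$. A second line of work removes this penalty, but follows particular algorithms from spectral or very small initializations [10, 11, 12, 13]. It does not describe the other critical points. On the negative side, the unregularized cost has barriers [14] and local minima at infinity [15], and specially designed observation patterns produce many spurious solutions [16]. To our knowledge, the global landscape of (1) under uniform sampling has not been determined.

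We show that this landscape has a threshold in $\delta$. Put $k=pd$, and regard the rank, coherence and condition number as fixed.

- If $\delta k\gtrsim\log k$, every second-order critical point has relative error $O(\delta)$ (Theorem 3.1).
- If $\delta k\gtrsim\log n$, there is only one such point (Theorem 3.2). Both results need only $O(n\log n)$ observations.
- If $k\ge n^\theta$ and $0<\delta k\lesssim\log k$, there can be $\exp(c(\log k)^2/p)$ local minimizers that are wrong almost everywhere (Theorem 4.1, which also covers smaller $k$).

Thus the usual regularizers can replace the incoherence penalty, at a strength whose bias vanishes as $k$ grows. A much smaller regularization, added only for numerical stability, cannot.

The positive results build on the test direction of [8], a dyadic decomposition in the manner of [17], and the leave-one-out technique of [10, 11]. The main difficulty is that, at the threshold, stationarity bounds the coherence of a critical point only by about $k/\log k$. The sampled norm has no two-sided concentration at that level. We show that a one-sided bound survives and is enough. The negative result exploits the large unobserved rectangles that appear just beyond this level.

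Section 2 fixes the setting. Sections 3 and 4 state the results above and below the threshold. All proofs are in the supplementary sections.

## 2 Preliminaries and assumptions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The all-ones matrix is $J$, and $\circ$ is the entrywise product. Let $Z=P\Sigma Q^\top$ be a thin singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and let $\kappa=\sigma_1/\sigma_r$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change.

### 2.1 The two formulations

**Ridge.** Take $h(X)=\frac12\|X\|^2$. On the Grassmann manifold $\mathrm{Gr}(r,d)$, represented by orthonormal $U\in\mathbb R^{d\times r}$, define

$$f(U)=\min_{V\in\mathbb R^{n\times r}}\Phi(UV^\top).\tag{2}$$

For $\delta>0$ the minimizer $V(U)$ is unique and smooth, and $f$ is a sum of $n$ smooth terms, one per column. The completion associated with $U$ is $X=UV(U)^\top$. RTRMC penalizes only the unobserved entries, with weight $\lambda^2$. After rescaling $X$, that cost is equivalent to (2) with $\delta p=\lambda^2/(1-\lambda^2)$.

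**Weight decay.** Take $h(X)=\sigma_r\|X\|_*$, in the factorized form

$$\frac1{2p}\sum_{(i,j)\in\Omega}\big((UV^\top)_{ij}-Z_{ij}\big)^2+\frac{\delta\sigma_r}2\big(\|U\|^2+\|V\|^2\big).\tag{3}$$

The completion is $X=UV^\top$. The factor $\sigma_r$ only makes $\delta$ dimensionless.

### 2.2 Essential assumptions

**Definition 2.1** ([1, 6]). *A point $U$ is $(\epsilon_g,\epsilon_H)$-optimal for (2) if $\|\operatorname{grad}f(U)\|\le\epsilon_g$ and $\operatorname{Hess}f(U)\succeq-\epsilon_H\,\mathrm{Id}$. A point is second-order critical for (2) or (3) if the gradient vanishes and the Hessian is positive semidefinite.*

**Assumption 1** (Incoherence). *The rows of $P$ and $Q$ have squared norms at most $\mu r/d$ and $\mu r/n$, respectively.*

**Assumption 2** (Sampling). *Entries belong to $\Omega$ independently with probability $p$, and $k:=pd\ge C\mu r\log n$.*

## 3 The landscape above the threshold

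**Theorem 3.1** (Every second-order point is accurate). *Suppose Assumptions 1 and 2 hold, and*

$$C\mu^2r^3\kappa^3\,\frac{\log k}{k}\le\delta\le\frac12.\tag{4}$$

*With probability at least $1-n^{-3}$, both of the following hold.*

*(a) Every $(\epsilon_g,\epsilon_H)$-optimal point of (2) with $\epsilon_g\le c\sigma_r^2/d$ and $\epsilon_H\le c\sigma_r^2$ satisfies*
$$\|X-Z\|\le C\big(\delta\|Z\|+\epsilon_g/\sigma_r\big).$$

*(b) Every second-order critical point of (3) satisfies $\|X-Z\|\le C\delta\|Z\|$.*

Part (a) turns any second-order guarantee for (2) into a recovery guarantee from an arbitrary initial subspace. The tolerance $\epsilon_H$ is a fixed multiple of $\sigma_r^2$. An inexact trust-region method therefore needs its Hessian only to a fixed accuracy, however small the final gradient is.

**Theorem 3.2** (No spurious local minimizers). *Suppose Assumptions 1 and 2 hold. Let $\Gamma=(2\mu r\kappa)^C$ and*

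$$\Gamma\,\frac{\log n}{k}\le\delta\le\frac1\Gamma .$$

*For each of (2) and (3), with probability at least $1-n^{-3}$, all second-order critical points give the same completion $X$. In particular, they are all global minimizers, and every other critical point has a direction of negative curvature.*

## 4 The landscape below the threshold

The lower bound holds on the simplest instances, those with $r=\mu=\kappa=1$. Define

$$\delta_*=\frac{\log k}{k}\,\min\Big\{1,\ \frac{n\log k}{d\log d}\Big\}.$$

**Theorem 4.1** (Many bad local minimizers). *Let $Z$ be a rank-one matrix with entries $\pm1$, and let $(\log n)^2\le k\le d/2$. With probability tending to one as $d\to\infty$, the following holds for every $0<\delta\le c\delta_*$.*

*Each of (2) and (3) has at least $\exp(c(\log k)^2/p)$ local minimizers with distinct completions. Each of these completions has the wrong sign on a fraction $1-o(1)$ of all entries, and on a fraction $1-o(1)$ of the observed entries.*

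These points have cost at least $(\frac12-o(1))\|Z\|^2$, whereas the minimum is at most $\delta\|Z\|^2$.

If $k\ge n^\theta$, then $\delta_*\asymp(\log n)/k$. Theorems 3.2 and 4.1 then locate the disappearance of spurious minimizers up to a constant factor. For RTRMC, the threshold is $\lambda^2\asymp(\log n)/d$. For wide matrices with $n\ge d\log d$, which is the regime of the experiments in [1], Theorems 3.1 and 4.1 match throughout $(\log n)^2\le k\le d/2$.

The bad minimizers have the following form. Choose a set $S$ of about $(\log k)/p$ rows, and let $T$ be the set of columns with no observation in $S$. The completion approximately fits the observations in the rows $S$ and the columns $T$. It is very large on the unobserved block $S\times T$, and small, with the wrong sign, on the remainder. Shrinking the remainder inflates the block, and the regularizer stops this process at a finite point.

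## 5 Conclusion

For the two standard regularized costs of matrix completion, we have determined how much regularization makes second-order optimality a certificate of recovery.

The results have several limitations. The completion has relative bias $O(\delta)$, so this is not exact recovery. The dependence on $\mu,r,\kappa$ is worse than that known for the incoherence penalty [9]. For subpolynomial $k$, a logarithmic gap remains in the threshold for uniqueness. Finally, Theorem 4.1 covers arbitrarily small positive $\delta$, but its completions diverge as $\delta\to0$. It does not decide whether finite spurious minimizers exist at $\delta=0$.

# Supplementary material

## A Costs and sampling patterns

### A.1 Weighted costs and their derivatives

For a nonnegative matrix $w$, write $\langle A,B\rangle_w=\sum w_{ij}A_{ij}B_{ij}$, with seminorm $\|\cdot\|_w$. We allow the data term of $\Phi$ to be $\frac12\|X-Z\|_w^2$. The actual problem has $w=\mathbf 1_\Omega/p$.

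Let $W=[U;V]$ have rows $u_i$ and $v_j$. Write $F(W)$ for $\Phi(UV^\top)$ in the ridge case, and for (3) in the weight-decay case. Put
$$G=w\circ(X-Z)+\delta X\ \ \text{(ridge)},\qquad G=w\circ(X-Z)\ \ \text{(weight decay)}.$$

**Lemma A.1.** *If $U$ is $(\epsilon_g,\epsilon_H)$-optimal and $V=V(U)$, then $U^\top G=0$ and $\|GV\|\le\epsilon_g$. Moreover, $F''(W)[\Delta]\ge-(\epsilon_g+\epsilon_H)\|\Delta_U\|^2$ for every $\Delta=[\Delta_U;\Delta_V]$.*

*Proof.* Optimality of $V$ gives $U^\top G=0$, and hence $\operatorname{grad}f=GV$. Write $\Delta_U=\xi+UB$ with $U^\top\xi=0$. The matrices $U+t\Delta_U$ and $U+t\xi(I+tB)^{-1}$ have the same span. The map $\xi\mapsto\operatorname{span}(U+\xi)$ is a second-order retraction. So the second derivative of $f$ along this curve is
$$\langle\operatorname{Hess}f[\xi],\xi\rangle-2\langle\operatorname{grad}f,\xi B\rangle\ge-(\epsilon_g+\epsilon_H)\|\Delta_U\|^2 .$$
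The function $F(W+t\Delta)$ majorizes $f$ along the curve, with equality at $t=0$. $\square$

Call $W$ *balanced* if $U^\top U=V^\top V$. Let $W_*=[P;Q]\Sigma^{1/2}$ and $\operatorname{dist}(W,W')=\min_{O\in\mathrm O(r)}\|W-W'O\|$.

Given balanced $W$ and $W'$, rotate $W'$ to attain this minimum, and set
$$\Delta=W-W',\quad D=\Delta_U\Delta_V^\top,\quad M=\Delta_UV'^\top+U'\Delta_V^\top,\quad E=X-X'=M+D.$$

**Lemma A.2** (after [8]). *We have $\|D\|^2\le2\|E\|^2$ and $\sigma_r(X')\|\Delta\|^2\le\frac52\|E\|^2$. With $G'$ denoting $G$ evaluated at $X'$,*

$$F''(W)[\Delta]-4F'(W)[\Delta]\le-2\|D\|_w^2-6\langle D,M\rangle_w-3\|M\|_w^2-4F'(W')[\Delta]-6\langle G',D\rangle.\tag{5}$$

*Proof.* Let $N=WW^\top-W'W'^\top$. Lemma 6 of [8] states that
$$\|\Delta\Delta^\top\|^2\le2\|N\|^2,\qquad 2(\sqrt2-1)\,\sigma_r(W')^2\|\Delta\|^2\le\|N\|^2.$$
Balancedness gives $\|N\|^2-4\|E\|^2=-2\|U^\top U'-V^\top V'\|^2\le0$ and $\sigma_r(W')^2=2\sigma_r(X')$. Also $\|\Delta\Delta^\top\|^2\ge4\|D\|^2$. The first two claims follow.

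Along $W+t\Delta$, the product equals $X+t(E+D)+t^2D$. Expansion shows that the left side of (5) equals
$$\|D\|_w^2-3\|E\|_w^2-4F'(W')[\Delta]-6\langle G',D\rangle-\mathcal R.$$
Here $\mathcal R=\delta(3\|E\|^2-\|D\|^2)$ for ridge, and $\mathcal R=3\delta\sigma_r\|\Delta\|^2$ for weight decay. Both are nonnegative. Now substitute $E=M+D$. $\square$

### A.2 Admissible weights

Let $\varepsilon_0=1/100$, and let $\mathcal T=\{PB^\top+AQ^\top\}$ be the tangent space at $Z$. Call $w$ *admissible* if it has the following four properties.

**(W1)** $\big|\|M\|_w^2-\|M\|^2\big|\le\varepsilon_0\|M\|^2$ for all $M\in\mathcal T$.

**(W2)** $\|w-J\|_2\le C\sqrt{dn/k}$.

**(W3)** $0\le w_{ij}\le1/p$, all row sums are at most $2n$, and all column sums are at most $2d$.

**(W4)** For all $K>0$, and all $A\in\mathbb R^{d\times r}$ and $B\in\mathbb R^{n\times r}$ with squared row norms at most $K/d$ and $K/n$ respectively,
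$$\|AB^\top\|_w^2\ge(1-\varepsilon_0)\|AB^\top\|^2-\frac{CrK\log k}{k}\big(\|A\|^2+\|B\|^2\big).$$

The admissible weights form a convex set containing $J$. Property (W2) implies that, for any vectors $x_i,y_j$ of a common dimension,

$$\Big|\sum_{ij}(w_{ij}-1)\langle x_i,y_j\rangle\Big|\le C\sqrt{dn/k}\,\Big(\sum_i\|x_i\|^2\sum_j\|y_j\|^2\Big)^{1/2}.\tag{6}$$

**Lemma A.3.** *Under Assumptions 1 and 2, $\mathbf 1_\Omega/p$ is admissible with probability at least $1-n^{-10}$.*

*Proof.* Property (W1) is [18, Thm. 4.1]. Property (W2) is the bound $\|\mathbf 1_\Omega-pJ\|_2\le C\sqrt{pn}$, valid for $pn\ge\log n$ [19]. Property (W3) follows from Chernoff's inequality.

For (W4), we first show that, for all $S\subseteq[d]$, $T\subseteq[n]$ and all $x_i,y_j$ in the unit ball of $\mathbb R^r$,

$$\sum_{S\times T}w_{ij}\langle x_i,y_j\rangle^2\ge(1-\varepsilon_0)\sum_{S\times T}\langle x_i,y_j\rangle^2-\frac{Cr\log k}{k}\big(n|S|+d|T|\big).\tag{7}$$

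If $|S|\le d/k$ or $|T|\le n/k$, the right side is nonpositive. Assume otherwise. For fixed numbers $a_{ij}\in[0,1]$, the exponential moment at $-\varepsilon_0$ gives
$$\Pr\Big(\sum_{\Omega\cap(S\times T)}a_{ij}\le(1-\varepsilon_0)p\sum_{S\times T}a_{ij}-t\Big)\le e^{-\varepsilon_0t}.$$

Put $m=|S|+|T|$. There are at most $(ek)^m$ pairs of sets of the given sizes. There are at most $(3k)^{rm}$ choices of vectors from a $1/k$-net of the ball. Take $t=Crm\log k$. Since $m\log k\ge(n/k)\log k\ge\log n$, a union bound over all sizes, sets and net vectors fails with probability at most $n^{-12}$.

Rounding to the net changes each $\langle x_i,y_j\rangle^2$ by at most $4/k$. By (W3), it changes each sum in (7) by at most $8d|T|/k$. This proves (7).

Now, for integers $a\ge0$, let $S_a$ contain the rows of $A$ with squared norm in $(2^{-a-1}K/d,\,2^{-a}K/d]$. Define $T_b$ in the same way for $B$. After rescaling, the error term of (7) on $S_a\times T_b$ is at most
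$$\frac{CrK\log k}{k}\big(2^{-b}\|A_{S_a}\|^2+2^{-a}\|B_{T_b}\|^2\big).$$
Summing over $a$ and $b$ gives (W4). $\square$

## B Proofs of Theorems

### B.1 Proof of Theorem 3.1

We prove the theorem for every admissible $w$. For weight decay, set $\epsilon_g=\epsilon_H=0$. Put $K=16\mu r\kappa^2\sigma_r/\delta$.

**Lemma B.1.** *At a point as in Theorem 3.1, $X$ has balanced factors $W$ with $\|u_i\|^2\le K/d$ and $\|v_j\|^2\le K/n$. For all $\Delta$,*

$$|F'(W)[\Delta]|\le\frac{4\epsilon_g\|\Delta\|}{\sqrt{\sigma_r}},\qquad F''(W)[\Delta]\ge-\frac{16(\epsilon_g+\epsilon_H)}{\sigma_r}\|\Delta\|^2.\tag{8}$$

*Proof.* Apply (W1) to $e_ie_i^\top Z$, and use $x(z-x)\le z^2/4$. This gives

$$\sum_jw_{ij}X_{ij}(Z_{ij}-X_{ij})\le\frac{\mu r\sigma_1^2}{2d}.\tag{9}$$

The same bound holds for columns, with $n$ in place of $d$.

For weight decay, stationarity reads $GV=-\delta\sigma_rU$ and $G^\top U=-\delta\sigma_rV$. Hence $W$ is balanced, and the left side of (9) equals $\delta\sigma_r\|u_i\|^2$. Columns are treated alike, which settles this case.

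For ridge, Lemma A.1 gives $\sum_iG_{ij}X_{ij}=0$ and $\sum_jG_{ij}X_{ij}\le\epsilon_g$. Together with (9),

$$\|X_{i\cdot}\|^2\le\frac{\mu r\sigma_1^2}{\delta d},\qquad\|X_{\cdot j}\|^2\le\frac{\mu r\sigma_1^2}{\delta n}.\tag{10}$$

We claim that $\sigma_r(X)>\tau:=\sigma_r/16$. Suppose not. Rotate the orthonormal $U$ so that the last column $v$ of $V$ has norm at most $\tau$, and let $u$ be the last column of $U$.

Take unit vectors $x\in\operatorname{span}P$ and $y\in\operatorname{span}Q$. Apply Lemma A.1 with $\Delta_U=xe_r^\top$ and $\Delta_V=\tau ye_r^\top$. The matrix $xv^\top+\tau uy^\top$ lies in $\mathcal T$ and has norm at most $2\tau$. So (W1) yields
$$-(\epsilon_g+\epsilon_H)\le8\tau^2+2\tau\,x^\top Gy.$$
Consequently $\|P^\top GQ\|_2\le\sigma_r/2$.

On the other hand, $G=(1+\delta)X-Z+(w-J)\circ(X-Z)$. The matrix $\operatorname{diag}(x)(X-Z)\operatorname{diag}(y)$ has rank at most $2r$, and its Frobenius norm is at most $\|y\|_\infty\max_i\|(X-Z)_{i\cdot}\|$. By (W2), (10) and (4),
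$$\big|x^\top[(w-J)\circ(X-Z)]y\big|\le\frac{C\mu r^{3/2}\sigma_1}{\sqrt{\delta k}}\le\frac{\sigma_r}4.$$
Thus $\|\Sigma-(1+\delta)P^\top XQ\|_2\le3\sigma_r/4$. This contradicts $\sigma_r(X)\le\sigma_r/16$ and proves the claim.

Balanced factors are obtained from the singular vectors of $X$ by multiplying with the square roots of the singular values. They satisfy $\|u_i\|^2\le\|X_{i\cdot}\|^2/\tau$, and similarly for $v_j$. The change of factors also multiplies $\|\Delta_U\|$ in Lemma A.1 by at most $\tau^{-1/2}$, which gives (8). $\square$

*Proof of the theorem.* Apply Lemma A.2 with $W'$ a rotation of $W_*$. The squared row norms of $\Delta_U$ and $\Delta_V$ are at most $4K/d$ and $4K/n$. By (W1) and (W4),
$$\|M\|_w^2\ge(1-\varepsilon_0)\|M\|^2,\qquad\|D\|_w^2\ge(1-\varepsilon_0)\|D\|^2-\frac{CrK\log k}k\|\Delta\|^2.$$

Write $\Delta_i$ for the rows of $\Delta_U$ and $\Delta_j$ for those of $\Delta_V$. Apply (6) with $x_i=\Delta_i\otimes\Delta_i$ and $y_j=\Delta_j\otimes v'_j$, and then with the roles of rows and columns exchanged. This gives
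$$|\langle D,M\rangle_w-\langle D,M\rangle|\le C\sqrt{K\mu r\sigma_1/k}\;\|\Delta\|^2.$$

By (4), both coefficients of $\|\Delta\|^2$ are arbitrarily small multiples of $\sigma_r$. Lemma A.2 gives $\|D\|^2-3\|E\|^2\le-\|E\|^2$ and $2\|D\|^2+3\|M\|^2\le22\|E\|^2$. Therefore

$$-2\|D\|_w^2-6\langle D,M\rangle_w-3\|M\|_w^2\le-\tfrac12\|E\|^2.\tag{11}$$

The last two terms of (5) equal $-\delta\langle Z,4E+2D\rangle$ for ridge, and $-4\delta\sigma_r\langle PQ^\top,M\rangle$ for weight decay. Each expression is at most $10\delta\|Z\|\|E\|$. Combining (5), (8) and (11),
$$\tfrac12\|E\|^2\le10\delta\|Z\|\|E\|+\frac{26\epsilon_g}{\sigma_r}\|E\|+\frac{40(\epsilon_g+\epsilon_H)}{\sigma_r^2}\|E\|^2.$$
The last term is at most $\frac14\|E\|^2$, and the theorem follows. $\square$

### B.2 Proof of Theorem 3.2

Normalize $\sigma_r=1$. In this subsection, $C$ and $1/c$ are bounded by fixed powers of $2\mu r\kappa$, and $\Gamma$ is chosen last. We identify a second-order critical point with its balanced factors from Lemma B.1.

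For balanced $W$, let $R(W)=W-W_*O$, where $O$ is a measurable choice of optimal rotation. Its rows are denoted $R_i$ and $R_j$. By Section B.1 and Lemma A.2, every second-order critical point for an admissible weight satisfies

$$\|R\|\le C\delta,\qquad\|R_i\|^2\le\frac C{\delta d},\qquad\|R_j\|^2\le\frac C{\delta n}.\tag{12}$$

A *line* is a row or a column of the $d\times n$ array. The *$w$-error* of $W$ is $\sum_jw_{ij}\|R_j\|^2$ on row $i$, and $\sum_iw_{ij}\|R_i\|^2$ on column $j$. Let $e_w(W)$ be the maximum of $\|R\|^2$ and all these errors. We will show that a critical point with small $e_w$ excludes all other second-order critical points, and then construct one.

**Two elementary estimates.** First, suppose $W$ is critical for an admissible $w$, with $e_w(W)\le1/16$. By (W1), $\sum_jw_{ij}\langle u_i,v_j\rangle^2\ge\|u_i\|^2/4$. Stationarity in $u_i$ gives $\sum_jw_{ij}X_{ij}^2\le\sum_jw_{ij}Z_{ij}^2$. Arguing likewise for columns, we obtain

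$$\|u_i\|^2\le C_1/d,\qquad\|v_j\|^2\le C_1/n,\qquad C_1=8\mu r\kappa^2.\tag{13}$$

Second, suppose $W$ and $\tilde W$ satisfy (12). For admissible $w$ and any line,

$$(w\text{-error of }W)\le3\,(w\text{-error of }\tilde W)+C\big(\delta^2+\operatorname{dist}(W,\tilde W)^2/p\big).\tag{14}$$

To see this, align $\tilde W$ with $W$ and write $R=\tilde R+(W-\tilde W)+W_*(\tilde O-O)$. Then $\|\tilde O-O\|\le C\delta+\|W-\tilde W\|$, and (W3) gives (14).

**Lemma B.2** (Stability). *There is $\tau=c\le1/16$ with the following property. Let $w$ be admissible and let $W$ be second-order critical for $w$. If $W'$ is balanced, satisfies (13), and has $e_w(W')\le\tau$, then*
$$\operatorname{dist}(W,W')\le C\|\nabla F_w(W')\|.$$

*Proof.* We have $\|X'-Z\|\le C\sqrt\tau$, so $\sigma_r(X')\ge1/2$. Apply Lemma A.2. By (13), the estimates for $\|D\|_w^2$ and $\langle D,M\rangle_w$ in Section B.1 remain valid, with new values of $C$.

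The matrix $M$ differs from an element of $\mathcal T$ by $\Delta_UR_V'^\top+R'_U\Delta_V^\top$, where $R'=R(W')$. Both the Frobenius norm and the $w$-seminorm of this difference are at most $2\sqrt\tau\|\Delta\|$. Hence
$$\|M\|_w^2\ge(1-\varepsilon_0)\|M\|^2-C\sqrt\tau\|\Delta\|^2.$$
So (11) holds when $\tau$ is small and $\Gamma$ is large.

Next apply (6) with $x_i=(u_i',u_{*i})\otimes\Delta_i$ and $y_j=(v'_j,-v_{*j})\otimes\Delta_j$. It gives
$$|\langle G',D\rangle|\le C(\sqrt\tau+k^{-1/2}+\delta)\|\Delta\|^2.$$
The left side of (5) is nonnegative. Thus $0\le-c\|\Delta\|^2+4\|\nabla F_w(W')\|\|\Delta\|$. $\square$

*Proof of the theorem.* Let $w=\mathbf 1_\Omega/p$. For each line $\ell$, obtain $w^\ell$ from $w$ by resampling that line independently. For $\theta\in\{0,n^{-2},2n^{-2},\dots,1\}$, put
$$w_\theta=\theta w+(1-\theta)J,\qquad w^\ell_\theta=\theta w^\ell+(1-\theta)J.$$
Let $W_\theta$ and $W_\theta^\ell$ be balanced global minimizers, each chosen as a measurable function of its own weight matrix.

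The point $W^\ell_\theta$ is independent of line $\ell$ of $w$. Likewise, $W_\theta$ is independent of line $\ell$ of $w^\ell$. Given (12), each corresponding error is a sum of independent terms of size at most $C/(\delta k)$, with total mean at most $C\delta^2$. By Lemma A.3, Bernstein's inequality and a union bound, the following holds with probability at least $1-n^{-3}$:

> All the weights above are admissible. For all $\theta$ and $\ell$, the $w$-error of $W_\theta^\ell$ on $\ell$ and the $w^\ell$-error of $W_\theta$ on $\ell$ are at most $\beta:=C\big(\delta^2+\log n/(\delta k)\big)$.

We work on this event. Taking $\Gamma$ large makes $\beta$ and $1/k$ as small as we need relative to $\tau$. Note that $e_{w_\theta}\le e_w$, and similarly for $w^\ell$.

*Step 1: if $e_w(W_\theta)\le\tau/2$, then $e_w(W_\theta)\le\tau/8$.*

The hypothesis implies (13). Resampling $\ell$ changes the error on any other line by at most $C/k$, so $e_{w^\ell}(W_\theta)\le\tau$.

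Suppose $\ell$ is row $i$. Replacing $w_\theta$ by $w^\ell_\theta$ changes $G$ only in that row, by the vector with entries $g_j=\theta(w^\ell_{ij}-w_{ij})(X-Z)_{ij}$. By (13), $|(X-Z)_{ij}|\le C/\sqrt{dn}$. Since $W_\theta$ is critical for $w_\theta$, (W3) gives
$$\|\nabla F_{w^\ell_\theta}(W_\theta)\|\le\sum_j|g_j|\,\|v_j\|+\|u_i\|\,\|g\|\le C/\sqrt d .$$
For a column, the same computation gives $C/\sqrt n$.

Lemma B.2 now yields $\operatorname{dist}(W_\theta,W^\ell_\theta)^2\le C/d$. By (14), the $w$-error of $W_\theta$ on $\ell$ is at most $3\beta+C(\delta^2+1/k)\le\tau/8$. This holds for every line, and $\|R\|^2\le\tau/8$ by (12).

*Step 2: induction on $\theta$.*

At $\theta=0$, the completion is $Z/(1+\delta)$ or $P(\Sigma-\delta I)Q^\top$. So $e_w(W_0)\le C\delta^2\le\tau/8$.

Suppose $e_w(W_\theta)\le\tau/8$, and put $\theta'=\theta+n^{-2}$. Then $\|\nabla F_{w_{\theta'}}(W_\theta)\|\le C/(n^2p)\le C/n$. Lemma B.2 and (14) give $e_w(W_{\theta'})\le\tau/2$. Step 1 improves this to $\tau/8$.

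Thus $W_1$ is critical for $w$, satisfies (13), and has $e_w(W_1)\le\tau$. By Lemma B.2, every second-order critical point is a rotation of $W_1$. $\square$

### B.3 Proof of Theorem 4.1

We minimize over a box of left factors, and use a maximum principle to show that the minimizer is interior. The following estimate is used twice.

**Lemma B.3.** *Let $z,z_1,\dots,z_m\in[\frac12,2]$ and $e,e'\ge0$. Put*
$$a=\frac{\sum z_l-e}{\sum z_l^2+e'},\qquad\omega=\frac{ze+e'}m,$$
*and suppose $\omega\le c$. If $z\ge\max z_l$, then $a(za-1)\ge-(1+C\omega)\omega/z^3$. If $z\le\min z_l$, then $a(za-1)\le-(1-C\omega)\omega/z^3$.*

*Proof.* Let $v=\frac1m\sum|z-z_l|$ and $A=ma/(\sum z_l^2+e')$. Then $A\ge c$ and $A=z^{-3}(1+O(v+\omega))$. Moreover,
$$a(za-1)=A\cdot\tfrac1m\textstyle\sum z_l(z-z_l)-A\omega .$$
The first term has the required sign and magnitude at least $cv$. It absorbs the error $O(v\omega)$ in the second term. $\square$

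After changing the signs of rows and columns, we may assume $Z=J$. Fix a small absolute constant $\varepsilon$. We then choose $C_2$ large, the constant $c$ of the theorem small, and $d$ large. The implied constants in $O(\varepsilon)$ are absolute.

**Step 1: the pattern.** Put $N=pn$ and
$$t_0=\max\{2(\log k)/k,\ C_2(\log d)/N\}.$$
Then $t_0\le C_2k^{-1/2}$. Let $S$ be a fixed set of rows of the largest size for which $t:=(1-p)^{|S|}\ge t_0$. Put $q=p|S|$ and $s=|S|/d=q/k$. Since $p\le1/2$,

$$t_0\le t\le2t_0,\qquad\tfrac15\log k\le q\le\log k,\qquad s\le t,\qquad s^2/t\ge\delta_*/(CC_2).\tag{15}$$

Let $T$ be the set of columns with no observation in $S$. Call a column outside $T$ *regular* if it has $(1\pm\varepsilon)q$ observations in $S$, and *exceptional* otherwise.

By Chernoff's inequality, the following hold with probability $1-o(1)$.

- Every column has $(1\pm\varepsilon)k$ observations outside $S$, and $|T|=(1\pm\varepsilon)tn$.
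- Every row has $(1\pm\varepsilon)N$ observations. Every row outside $S$ has $(1\pm\varepsilon)tN$ observations in $T$.
- Every row has at most $N/q^3$ observations in exceptional columns.

The second item uses $tN\ge C_2\log d$. For the third, a column containing a given observation is exceptional with probability at most $2e^{-c\varepsilon^2q}$. The columns are independent, and $N/q^3\gg\log d$.

Call $S$ *good* if these properties hold, and fix a good $S$.

**Step 2: the box.** Consider
$$L(u,v)=\frac1{pdn}\sum_\Omega(u_iv_j-1)^2+\psi(\vartheta),\qquad\vartheta=\frac{\|u\|^2}d+\frac{\|v\|^2}n,$$
where $\psi(\vartheta)=\delta\vartheta^2/4$ for ridge and $\psi(\vartheta)=\delta\vartheta$ for weight decay.

The minimum of $L$ over the rescalings $(bu,v/b)$ is $2\Phi(uv^\top)/(dn)$. Hence a local minimizer of $L$ with $uv^\top\ne0$ gives a local minimizer of $\Phi$ among rank-one matrices. This in turn gives a local minimizer of (2) or (3).

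Define $g>0$ by $g^3=\delta st$ for ridge, and by $g^2=\delta\sqrt{st}$ for weight decay. By (15) and $\delta\le c\delta_*$, we have $\zeta:=g/s\le\varepsilon$. Put $x_0^2=\sqrt{t/s}/g$.

Minimize $L$ over all $v\in\mathbb R^n$ and all $u$ of the form
$$u_i=x_0x_i\ \ (i\in S),\qquad u_i=-gx_0y_i\ \ (i\notin S),\qquad x_i,y_i\in[\tfrac12,2].$$
A minimizer exists because $L$ is coercive in $v$. At this minimizer, define $\nu>0$ by $\psi'(\vartheta)=\nu g^2/\sqrt{st}$.

Stationarity in $v$ gives $v_j=-b_j/(gx_0)$ for $j\in T$, and $v_j=a_j/x_0$ otherwise, where

$$b_j=\frac{\sum y_i}{\sum y_i^2+\nu gk/t},\qquad a_j=\frac{\sum x_i-g\sum y_i}{\sum x_i^2+g^2\big(\sum y_i^2+\nu gk/t\big)}.\tag{16}$$

The sums run over the observed rows of column $j$. In particular $0<b_j\le2$. Since $gk=\zeta q$, we also have $|a_j|\le Cq$.

We claim that $\frac15\le\nu\le5$. For weight decay, $\nu=1$. For ridge, $\nu=\vartheta/\vartheta_0$ with $\vartheta_0=2\sqrt{st}/g$. Therefore
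$$\nu=\tfrac12\operatorname{avg}_{i\in S}x_i^2+\tfrac12\operatorname{avg}_{j\in T}b_j^2+O(\varepsilon).$$
Here the remaining coordinates contribute $O(g^2/s+q^2g^2/t)=O(\varepsilon)$. This gives $\nu\le5$. Then (16) gives $b_j\ge\frac12-O(\varepsilon)$, and so $\nu\ge\frac15$.

**Step 3: the maximum principle.** Let $x_+,x_-$ be the largest and smallest $x_i$, and define $y_+,y_-$ similarly. Up to a common positive factor, the partial derivatives of $L$ are

$$\partial_{y_i}=\sum_{j\in T}b_j(y_ib_j-1)+g\sum_{j\notin T}a_j(1+gy_ia_j)+\nu g^2\zeta Ny_i,$$
$$\partial_{x_i}=\sum_ja_j(x_ia_j-1)+\nu\zeta Nx_i.$$

The sums run over the observed columns of row $i$.

*Rows outside $S$.* For regular columns, (16) gives $(1-O(\varepsilon))/x_+\le a_j\le1/x_-$. Exceptional columns contribute $O(gN/q)$ to $\partial_{y_i}$. Apply Lemma B.3 to $b_j$, with $e=0$ and $e'=\nu gk/t$. We obtain

$$\frac{\partial_{y_i}}{gN}\ge\frac1{x_+}-\frac\nu{y_+^3}-O(\varepsilon)\ \text{ if }y_i=y_+,\qquad\frac{\partial_{y_i}}{gN}\le\frac1{x_-}-\frac\nu{y_-^3}+O(\varepsilon)\ \text{ if }y_i=y_-.\tag{17}$$

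*Rows in $S$.* The coefficient $a_j$ has the form in Lemma B.3, with $e=g\sum y_i\le4\zeta q$ and $e'=O(ge)$. For regular columns, $e/m$ lies between $(1-O(\varepsilon))\zeta y_-$ and $(1+O(\varepsilon))\zeta y_+$, so the lemma applies.

For an exceptional column,
$$a_j(x_+a_j-1)\ge(x_+a_j-1)/x_+\ge-C\zeta q.$$
Also, $a_j(x_-a_j-1)$ is nonpositive when $a_j\ge0$. When $a_j<0$, we have $|a_j|\le4e$, so this product is at most $C\zeta q^2$. Exceptional columns therefore worsen either bound by at most $C\zeta N/q$ in total. Hence

$$\frac{\partial_{x_i}}{\zeta N}\ge\nu x_+-\frac{y_+}{x_+^2}-O(\varepsilon)\ \text{ if }x_i=x_+,\qquad\frac{\partial_{x_i}}{\zeta N}\le\nu x_--\frac{y_-}{x_-^2}+O(\varepsilon)\ \text{ if }x_i=x_-.\tag{18}$$

Put $A_\pm=\log(\nu^{1/4}x_\pm)$ and $B_\pm=\log(\nu^{-1/4}y_\pm)$. At the minimizer, any coordinate larger than $\frac12$ has a nonpositive derivative. So (17) and (18) give the two alternatives
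$$y_+=\tfrac12\ \text{ or }\ 3B_+\le A_++O(\varepsilon),\qquad\qquad x_+=\tfrac12\ \text{ or }\ 3A_+\le B_++O(\varepsilon).$$
Since $5^{1/4}<2$, the case $y_+=\frac12$ forces $B_+<0$, and the case $x_+=\frac12$ forces $A_+<0$. It follows that $\max(A_+,B_+)\le O(\varepsilon)$.

Similarly, any coordinate smaller than $2$ has a nonnegative derivative. The same argument gives $\min(A_-,B_-)\ge-O(\varepsilon)$. Thus
$$x_i=(1+O(\varepsilon))\,\nu^{-1/4},\qquad y_i=(1+O(\varepsilon))\,\nu^{1/4}\qquad\text{for all }i.$$
These values lie strictly between $\frac12$ and $2$. The minimizer is interior, so it is an unconstrained local minimizer of $L$.

**Step 4: signs and counting.** For $i\notin S$ and regular $j$, we have $X_{ij}=-gy_ia_j<0$, while $Z_{ij}=1$. By Step 1, these pairs include a fraction $1-o(1)$ of $\Omega$. There are at most $2n/q^3$ exceptional columns, since each has at least $k/2$ observations. So these pairs also form a fraction $1-o(1)$ of all entries.

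Each set $S$ of the prescribed size is good with probability $1-o(1)$, and goodness does not depend on $\delta$. By Markov's inequality, with probability $1-o(1)$ at least half of these sets are good. Since $|S|<d/2$, the signs of the left factor of $X$ determine $S$. The number of distinct completions is therefore at least
$$\frac12\binom d{|S|}\ge\frac12\Big(\frac kq\Big)^{q/p}\ge\exp\big(c(\log k)^2/p\big).\qquad\square$$
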